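# A Short Proof of Weak Convergence for the Split Common Fixed Point Problem for Demicontractive Mappings, without Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the normalized method for a consistent split common fixed point problem in real Hilbert spaces, with step lengths that are square summable but not summable. Cui, Ceng, and Wang proved that it converges weakly to a solution when the two mappings are demicontractive, have the demiclosedness property, and are Lipschitz continuous. We give a shorter, self-contained proof, which also shows that the continuity hypothesis can be deleted. The same hypothesis is then removed from their theorem on the split equality problem.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $U:H_1\to H_1$ and $T:H_2\to H_2$ have fixed point sets $F(U)$ and $F(T)$. The split common fixed point problem (SCFP) asks for a point $x$ with

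$$x\in F(U),\qquad Ax\in F(T). \tag{P1}$$

Taking metric projections for $U$ and $T$ gives the split feasibility problem, a standard model in image reconstruction [1]. We write $S$ for the solution set of (P1) and always suppose that $S\neq\emptyset$.

The first method for (P1), due to Censor and Segal [2], has a stepsize restricted in terms of $\|A\|$, as does Moudafi's version for demicontractive mappings [3]. To dispense with this norm, Wang [4] studied the iteration

$$x_{n+1}=x_n-\rho_nWx_n,\qquad W:=(I-U)+A^*(I-T)A, \tag{1}$$

and Wang and Xu [5] combined it with the stepsize

$$\rho_n=\frac{\tau_n}{\|Wx_n\|}, \tag{2}$$

where

$$\tau_n>0,\qquad \sum_{n=0}^\infty\tau_n=\infty,\qquad \sum_{n=0}^\infty\tau_n^2<\infty. \tag{3}$$

They obtained weak convergence for nonexpansive $U$ and $T$. Cui, Ceng, and Wang [6, Theorem 9] extended this to demicontractive, Lipschitz continuous mappings with the demiclosedness property. Theirs is the only proof of that theorem known to us. It establishes four properties of $W$ and derives two recursions, one for $\|x_n-z\|^2$ with $z\in S$ and one for $\|Wx_n\|^2$. The second recursion, together with a lemma on real sequences, yields $Wx_n\to0$.

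In this paper we show that there is no need to prove $Wx_n\to 0$. It is enough that each iterate be close to some later iterate with a small residual, and this follows from the first recursion by a one-line estimate. The Lipschitz estimate, the second recursion, and the sequence lemma all drop out, and so does the continuity hypothesis.

Several ingredients have precedents. The first recursion is essentially that of [6], and the last step is Opial's argument [7]. Stopping a sequence when it crosses a level, and bounding the distance travelled by the tail of a series, is a familiar device for gradient methods; see Alber, Iusem, and Solodov [8] and Bertsekas and Tsitsiklis [9]. There it is combined with a Lipschitz-type bound to return to the original iterate. Here we keep the point at which we stopped, much as one passes to a nearby point in Ekeland's principle [10]. Continuity is also known to be unnecessary for Mann iterations with parameters in a compact subinterval of the admissible range (see [11, Proposition 2.11], where the result is credited to Măruşter), and Wang and Cui [12] removed it for a cyclic method for the SCFP.

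## 2. Preliminaries

All Hilbert spaces are real. Strong and weak convergence are written $\to$ and $\rightharpoonup$. A weak cluster point of a sequence is the weak limit of a subsequence.

**Definition 1.** Let $V$ be a self-mapping of a Hilbert space $H$ with $F(V)\ne\emptyset$, and let $k<1$.

(i) $V$ is *$k$-demicontractive* if $\|Vx-z\|^2\le\|x-z\|^2+k\|x-Vx\|^2$ for all $x\in H$ and $z\in F(V)$. On expanding $\|(x-z)-(x-Vx)\|^2$, this becomes

$$2\langle x-Vx,\,x-z\rangle\ge(1-k)\|x-Vx\|^2. \tag{4}$$

(ii) $V$ has the *demiclosedness property* ($I-V$ is demiclosed at the origin) if $y_n\rightharpoonup y$ and $y_n-Vy_n\to0$ imply $y\in F(V)$.

**Lemma 2** (Opial [7]). *Let $C$ be a nonempty subset of a Hilbert space. If $\lim_n\|x_n-z\|$ exists and is finite for each $z\in C$, and all weak cluster points of $\{x_n\}$ lie in $C$, then $\{x_n\}$ converges weakly to a point of $C$.*

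*Proof.* The sequence is bounded, so it suffices to show that any two weak cluster points $p,q$ coincide. Since $p,q\in C$, the numbers

$$2\langle x_n,p-q\rangle=\|x_n-q\|^2-\|x_n-p\|^2+\|p\|^2-\|q\|^2$$

converge. Hence $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. □

## 3. The Case for Demicontractive Mappings

We measure the failure of $x$ to solve (P1) by the residual

$$r(x):=\big(\|x-Ux\|^2+\|Ax-TAx\|^2\big)^{1/2}.$$

Only one fact about $W$ is needed.

**Lemma 3.** *Let $U$ be $k_1$-demicontractive and $T$ be $k_2$-demicontractive. Put $k=\max(k_1,k_2)$ and $c=(1-k)/\sqrt{1+\|A\|^2}$. Then, for $x\in H_1$ and $z\in S$,*

$$2\langle Wx,x-z\rangle\ \ge\ (1-k)\,r(x)^2\ \ge\ c\,r(x)\|Wx\|. \tag{5}$$

*Proof.* For the first inequality, add (4) for $U$ at $(x,z)$ to (4) for $T$ at $(Ax,Az)$. The second follows from

$$\|Wx\|\le\|x-Ux\|+\|A\|\,\|Ax-TAx\|\le\sqrt{1+\|A\|^2}\;r(x).\qquad\square$$

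If $Wx_n=0$, so that (2) is undefined, then $x_n\in S$ by (5). In that case the sequence is understood to stay at $x_n$.

**Theorem 4.** *Let $U$ and $T$ be demicontractive mappings with the demiclosedness property, let $S\neq\emptyset$, and let $\{\tau_n\}$ satisfy (3). Then, for every $x_0\in H_1$, the sequence defined by (1) and (2) converges weakly to a point of $S$.*

*Proof.* We may suppose that $Wx_n\ne0$ for all $n$. Then $r_n:=r(x_n)>0$ and $\|x_{n+1}-x_n\|=\tau_n$. For $z\in S$, inequality (5) gives

$$\|x_{n+1}-z\|^2=\|x_n-z\|^2-\frac{2\tau_n\langle Wx_n,x_n-z\rangle}{\|Wx_n\|}+\tau_n^2\le\|x_n-z\|^2-c\,\tau_nr_n+\tau_n^2. \tag{6}$$

So the nonnegative quantity $\|x_n-z\|^2+\sum_{j\ge n}\tau_j^2$ decreases by at least $c\,\tau_nr_n$ at step $n$. Consequently $\|x_n-z\|$ converges, $\sum_n\tau_nr_n<\infty$, and

$$0<\delta_n:=\Big(\sum_{j\ge n}\tau_jr_j\Big)^{1/2}\longrightarrow0.$$

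Given $n$, let $m$ be the first index $m\ge n$ with $r_m\le\delta_n$, and put $m=\infty$ if there is none. Since $r_j>\delta_n$ for $n\le j<m$,

$$\sum_{n\le j<m}\tau_j\ \le\ \frac1{\delta_n}\sum_{n\le j<m}\tau_jr_j\ \le\ \delta_n. \tag{7}$$

As $\sum_j\tau_j=\infty$, the index $m$ is finite. By its definition and by (7), the point $y_n:=x_m$ satisfies

$$r(y_n)\le\delta_n,\qquad\|y_n-x_n\|\le\delta_n. \tag{8}$$

Now let $x_{n_i}\rightharpoonup p$. By (8), $y_{n_i}\rightharpoonup p$, hence $Ay_{n_i}\rightharpoonup Ap$, and $r(y_{n_i})\to0$. The demiclosedness property of $U$ and $T$ gives $p\in F(U)$ and $Ap\in F(T)$, that is, $p\in S$. Lemma 2 completes the proof. □

Theorem 4 is [6, Theorem 9] with its two Lipschitz hypotheses deleted. It therefore also yields [6, Corollary 10], as follows. Recall that $V$ is *strictly pseudo-contractive* if, for some $k<1$ and all $x,y$,

$$\|Vx-Vy\|^2\le\|x-y\|^2+k\|(I-V)x-(I-V)y\|^2.$$

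**Corollary 5.** *If $U$ and $T$ are strictly pseudo-contractive, $S\ne\emptyset$, and (3) holds, then the sequence defined by (1) and (2) converges weakly to a point of $S$.*

*Proof.* A strictly pseudo-contractive mapping $V$ with a fixed point is clearly demicontractive. Its demiclosedness property is known [13] and can be checked directly. Let $y_n\rightharpoonup y$ and $(I-V)y_n\to0$. Expanding the defining inequality gives

$$(1-k)\|(I-V)y_n-(I-V)y\|^2\le2\langle(I-V)y_n-(I-V)y,\;y_n-y\rangle\to0,$$

so $Vy=y$. Now apply Theorem 4. □

**Remark 6.** If $U$ and $T$ are Lipschitz continuous, then $r$ is $L$-Lipschitz for some $L$, and (8) gives $r(x_n)\le(1+L)\delta_n$. This recovers the intermediate conclusion $Wx_n\to0$ of [6].

Without continuity that conclusion can fail, so no proof of Theorem 4 can pass through it. The following example shows this; it is not used elsewhere.

**Example 7.** Take $H_1=H_2=L^2(\mathbb R)$ and $A=T=I$, so that $W=I-U$. Fix a compactly supported Lipschitz function $\varphi$ of norm one and put $v_j=\varphi(\,\cdot-\log(j+1))$ for $j\ge0$. These are distinct unit vectors with $v_j\rightharpoonup0$ and $\|v_{j+1}-v_j\|=O(1/(j+1))$. With $a_j=1+2^{-j}$, define

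$$x_{2j}=a_jv_j,\qquad x_{2j+1}=a_{j+1}v_j,\qquad\tau_n=\|x_{n+1}-x_n\|.$$

The points $x_n$ are distinct and $\sum_n\tau_n^2<\infty$. Since $x_n\rightharpoonup0$ and $\|x_n\|>1$, the sequence is not Cauchy, so $\sum_n\tau_n=\infty$. Thus (3) holds.

Set $Ux_n=x_{n+1}$ for odd $n$, and $Ux=0$ at every other point $x$. Then $F(U)=\{0\}$ and $\|Ux\|\le\|x\|$, so $U$ is $0$-demicontractive. To check demiclosedness, let $y_i\rightharpoonup y$ and $y_i-Uy_i\to0$. If $Uy_i=0$ for infinitely many $i$, then $y=0$. Otherwise $y_i=x_{n_i}$ with $n_i$ odd for all large $i$. Then $\tau_{n_i}\to0$ forces $n_i\to\infty$, and again $y=0$.

For every $n$, the vector $Wx_n$ is a positive multiple of $x_n-x_{n+1}$. Hence $\{x_n\}$ is the sequence generated by (1) and (2). All hypotheses of Theorem 4 hold, yet $\|Wx_{2j}\|=a_j>1$ for all $j$.

## 4. The Split Equality Problem

Let $U_i:H_i\to H_i$ be mappings and let $A_i:H_i\to H_3$ be bounded and linear, $i=1,2$. The split equality problem, studied by Moudafi and Al-Shemas [14], asks for

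$$(x,y)\in F(U_1)\times F(U_2)\quad\text{with}\quad A_1x=A_2y. \tag{P2}$$

The method proposed in [6] starts from any $(x_0,y_0)$ and computes

$$\begin{aligned}u_n&=(I-U_1)x_n+A_1^*(A_1x_n-A_2y_n),\\ w_n&=(I-U_2)y_n-A_2^*(A_1x_n-A_2y_n),\\ (x_{n+1},y_{n+1})&=(x_n,y_n)-\frac{\tau_n\,(u_n,w_n)}{(\|u_n\|^2+\|w_n\|^2)^{1/2}}.\end{aligned} \tag{9}$$

As before, the sequence stays fixed if the denominator vanishes. The product space reduction of [6] now gives [6, Theorem 14] without continuity.

**Theorem 8.** *Suppose that (P2) has a solution, that $U_1$ and $U_2$ are demicontractive and have the demiclosedness property, and that (3) holds. Then the sequence defined by (9) converges weakly to a solution of (P2).*

*Proof.* On the Hilbert space $H_1\times H_2$ put $\mathbf U(x,y)=(U_1x,U_2y)$ and $\mathbf A(x,y)=A_1x-A_2y$, and let $\mathbf T$ be the zero mapping of $H_3$. Then $F(\mathbf U)=F(U_1)\times F(U_2)$ and $F(\mathbf T)=\{0\}$, so (P2) is (P1) for these data. Since $\mathbf A^*w=(A_1^*w,-A_2^*w)$, method (9) is (1)–(2).

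Adding the inequalities (4) for $U_1$ and $U_2$ shows that $\mathbf U$ is demicontractive, with the larger of their two constants. It inherits the demiclosedness property coordinatewise. The zero mapping has both properties trivially, so Theorem 4 applies. □

## 5. Conclusions

For a consistent SCFP, weak convergence of method (1)–(3) requires only that the two mappings be demicontractive and have the demiclosedness property. The proof consists of the distance estimate (6), the stopping estimate (7), and Opial's argument. It covers the convergence theorems of [6] for both the SCFP and the split equality problem, and it remains valid in cases where the residuals of the iterates do not tend to zero.

## References

[1] C. Byrne, "Iterative oblique projection onto convex sets and the split feasibility problem," *Inverse Problems*, vol. 18, no. 2, pp. 441–453, 2002.

[2] Y. Censor and A. Segal, "The split common fixed point problem for directed operators," *Journal of Convex Analysis*, vol. 16, no. 2, pp. 587–600, 2009.

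[3] A. Moudafi, "The split common fixed-point problem for demicontractive mappings," *Inverse Problems*, vol. 26, no. 5, Article ID 055007, 2010.

[4] F. Wang, "A new method for split common fixed-point problem without priori knowledge of operator norms," *Journal of Fixed Point Theory and Applications*, vol. 19, no. 4, pp. 2427–2436, 2017.

[5] F. Wang and H.-K. Xu, "Weak and strong convergence of two algorithms for the split fixed point problem," *Numerical Mathematics: Theory, Methods and Applications*, vol. 11, no. 4, pp. 770–781, 2018.

[6] H. Cui, L. Ceng, and F. Wang, "Weak convergence theorems on the split common fixed point problem for demicontractive continuous mappings," *Journal of Function Spaces*, vol. 2018, Article ID 9610257, 2018.

[7] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

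[8] Ya. I. Alber, A. N. Iusem, and M. V. Solodov, "On the projected subgradient method for nonsmooth convex optimization in a Hilbert space," *Mathematical Programming*, vol. 81, pp. 23–35, 1998.

[9] D. P. Bertsekas and J. N. Tsitsiklis, "Gradient convergence in gradient methods with errors," *SIAM Journal on Optimization*, vol. 10, no. 3, pp. 627–642, 2000.

[10] I. Ekeland, "On the variational principle," *Journal of Mathematical Analysis and Applications*, vol. 47, pp. 324–353, 1974.

[11] A. Cegielski, "Strict pseudocontractions and demicontractions, their properties and applications," arXiv:2307.07337, 2023.

[12] F. Wang and H. Cui, "Convergence of a cyclic algorithm for the split common fixed point problem without continuity assumption," *Mathematical Modelling and Analysis*, vol. 18, no. 4, pp. 537–542, 2013.

[13] G. Marino and H.-K. Xu, "Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 329, no. 1, pp. 336–346, 2007.

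[14] A. Moudafi and E. Al-Shemas, "Simultaneous iterative methods for split equality problems and application," *Transactions on Mathematical Programming and Applications*, vol. 1, pp. 1–11, 2013.
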